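# Path-Length Proximal Gradient Methods and the Tight Cost of an Unknown Lipschitz Constant in Composite Nonconvex Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the oracle complexity of finding an $\epsilon$-stationary point of a composite nonconvex finite sum when the Lipschitz constant $L$ and the initial gap $\Delta$ are unknown. Let $N$ be the number of components, let $\kappa=1+L\Delta\epsilon^{-2}$, and suppose that $L$ is known only within a factor $R$. If the components are smooth in $p$-th mean, $2\le p\le\infty$, the complexity is
$$\Theta\Big(N+\sqrt N\,\kappa+N\log\Big(1+\frac{\kappa^{q}\log R}{N}\Big)\Big),\qquad \frac1p+\frac1q=1 .$$
Under individual smoothness ($p=\infty$), the tuned complexity $\mathcal O(N+\sqrt N L\Delta\epsilon^{-2})$ is therefore attainable from a guess of $L$ that is wrong by a factor $2^{\sqrt N}$. We attain it using gradients alone. Under mean-squared smoothness ($p=2$), a factor $\log\log R$ is unavoidable when $\kappa=\sqrt N$. The regularizer may be nonconvex, no boundedness assumption is needed, and every output carries a certificate of stationarity.

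## 1 Introduction

The problem studied in this paper is
$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+h(x),\qquad f(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x).\tag{1}$$
Each $f_i$ is differentiable, $h$ is proper and lower semicontinuous, and none of them needs to be convex. This covers empirical risk minimization with sparsity, rank or orthogonality constraints. A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$.

**Variance Reduction with Known Constants.** The recursive estimator of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018) gives complexity $\mathcal O(N+\sqrt NL\Delta\epsilon^{-2})$ when $L$ is known; see also PAGE (Li et al., 2021). Xu et al. (2019) extended this approach to nonconvex $h$. Peng et al. (2026) proved a matching lower bound for all randomized algorithms, even under individual smoothness.

**Lipschitz-Free Variance Reduction.** For $h=0$ and unknown $L$, Kavis et al. (2022) obtained $\tilde{\mathcal O}(N+\sqrt N\epsilon^{-2})$. Jiang et al. (2024) removed the logarithms, and Marumo & Takeda (2026) covered mean-squared smoothness. Our starting point is Theorem 3.8 of Yuan (2025), which states the bound $\mathcal O(N+\sqrt N\epsilon^{-2})$ for AEPG-SPIDER with nonconvex $h$ on a bounded domain. Its revision (Yuan, 2026) assumes bounded sublevel sets instead. In these results the coefficient of $\sqrt N\epsilon^{-2}$ depends on the problem and the initial parameters, and is not shown to be $\mathcal O(L\Delta)$ without tuning.

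**The Price of Adaptivity.** Carmon & Hinder (2024), Attia & Koren (2024) and Khaled & Jin (2024) study stochastic optimization when parameters are known only to lie in a wide range. We use the same viewpoint. For Problem (1), grid search over a range of ratio $R$ multiplies the tuned complexity by $\log R$. We know of no earlier lower bound on this price for finite sums.

**Existing Challenges.** (i) When $\kappa\le\sqrt N$, the tuned complexity allows only a constant number of passes over the data. Backtracking on full function values is already too expensive. (ii) A small sample can miss the few components that carry most of the curvature. (iii) For nonconvex $h$, a proximal step can jump, and a shortened jump may be infeasible.

**Table 1.** Oracle complexities for Problem (1). Here $C$ is problem-dependent, "ind." means $p=\infty$, and "m.s." means $p=2$.

| Method | Smoothness | Regularizer | Uses values | Complexity |
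|---|---|---|---|---|
| PAGE, $L$ known | m.s. | $h=0$ | no | $\mathcal O(N+\sqrt N\kappa)$ |
| Kavis et al. (2022) | ind. | $h=0$ | no | $\tilde{\mathcal O}(N+C\sqrt N\epsilon^{-2})$ |
| Jiang et al. (2024) | ind. | $h=0$ | no | $\mathcal O(N+C\sqrt N\epsilon^{-2})$ |
| Marumo & Takeda (2026) | m.s. | $h=0$ | no | $\mathcal O(N+C\sqrt N\epsilon^{-2})$ |
| Yuan (2025; 2026) | ind. | nonconvex, with boundedness | no | $\mathcal O(N+C\sqrt N\epsilon^{-2})$ |
| PLPG (Theorem 3.5) | any $p$ | nonconvex | no | $\mathcal O(N+\sqrt N\kappa+\kappa^q\log R)$ |
| PLPG-B (Theorem 3.8) | any $p$ | nonconvex | yes | $\mathcal O(N+\sqrt N\kappa+N\log(1+\kappa^q\log R/N))$ |

**Contributions.** (***i***) We give a Path-Length Proximal Gradient method, PLPG, that uses only gradients. Under individual smoothness it has the tuned complexity, with a universal constant, whenever $\log R=\mathcal O(\sqrt N)$ (Section 3.1). (***ii***) Its bisection variant PLPG-B attains the bound in the abstract without knowing $p$. A version that needs no range for $L$ is also given (Section 3.2). (***iii***) We prove that PLPG-B is minimax optimal for every $p$ and $R$, and that PLPG is optimal among gradient-only methods when $\kappa^q\le N$ (Section 4).

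**Notations.** Logarithms have base 2, and $\partial$ is the limiting subdifferential. We set $\delta\triangleq\epsilon/3$. One *oracle call* returns $(f_i(x),\nabla f_i(x))$ for a chosen pair $(i,x)$; a *gradient-only* call returns $\nabla f_i(x)$. In our results, $\mathcal O$, $\Omega$ and $\Theta$ hide only universal constants.

## 2 The Proposed Algorithms

**Assumption 2.1.** For all $a\in\mathbb R^n$ and $\eta>0$, we can compute a point of $\operatorname{Prox}_{\eta h}(a)\triangleq\arg\min_x\{h(x)+\frac1{2\eta}\|x-a\|^2\}$, by a fixed selection rule. PLPG-B also evaluates $h$.

Both methods are built from the routine in Algorithm 1. It follows the polygon through its proximal iterates and samples one component per short move. The variable $s$ records the distance travelled, and $V$ records the observed variation of the gradients.

---
**Algorithm 1.** $\mathrm{Sweep}(x,s_0,S,m,B)$, where $x\in\operatorname{dom}F$, $0<s_0<S\le\infty$, $m\ge1$, $B\ge N$

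1. Set $g=\nabla f(x)$, $s=s_0$, $V=0$. Throughout, $\lambda$ denotes the current value of $m+\sqrt{BNV}/\delta$.
2. Set $\eta=s/(\lambda\delta)$, $x^+\in\operatorname{Prox}_{\eta h}(x-\eta g)$, and $d=x^+-x$.
3. If $\|d\|<s/\lambda$, compute $\zeta=\nabla f(x^+)-g-d/\eta$.
   - If $\|\zeta\|\le\epsilon$, **certify** $x^+$ and stop.
   - Otherwise record a *false alarm*, reset $g=\nabla f(x)$, and go to Step 2.
4. If $s+\|d\|\ge S$, **exit** with $x^+$.
5. While $x\ne x^+$, make the following *move*.
   - Set $\ell=\min\{s/\lambda,\|x^+-x\|\}$ and $x'=x+\ell d/\|d\|$.
   - Draw $i$ uniformly from $\{1,\dots,N\}$ and set $z=\nabla f_i(x')-\nabla f_i(x)$.
   - Update $(x,g,s,V)\leftarrow(x',\,g+z,\,s+\ell,\,V+\|z\|^2)$.
   - If the total number of moves is a multiple of $N$, reset $g=\nabla f(x)$.
6. Go to Step 2.

After each move or false alarm, **abort** if $\#\text{moves}+N\cdot\#\text{false alarms}\ge5B$.

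---

The routine $\mathrm{Test}(x,j)$ runs $\mathrm{Sweep}(x,2^{j-1},2^j,N,N)$. The test *passes* if the sweep exits with a point $x^+$ satisfying $F(x^+)\le F(x)-\delta2^j/16$. It *fails* if it neither passes nor certifies.

---
**Algorithm 2.** PLPG and PLPG-B

The inputs are $x^0\in\operatorname{dom}F$, $\epsilon>0$, and a range $[\underline L,\overline L]$ with $R\triangleq\overline L/\underline L\ge2$. Each method stops at the first certified point.

**Option PLPG.** For $B=N,2N,4N,\dots$, set
$$m=B/\lceil\log(2R)\rceil,\qquad k=10^{-5}\min\{B/\sqrt N,\ m^{1/q}\}.$$
If $m\ge1$, run $\mathrm{Sweep}(x^0,k\delta/(2\overline L),\infty,m,B)$.

**Option PLPG-B.** For $T=1,2,4,\dots$, perform the following round.

1. Set $a=\lfloor\log(\sqrt N\delta/\overline L)\rfloor$ and $b=\lceil\log(\sqrt N\delta/\underline L)\rceil$.
2. While $b-a>1$, and at most $T$ times, run $\mathrm{Test}(x^0,j)$ with $j=\lfloor(a+b)/2\rfloor$. Set $a=j$ if it passes and $b=j$ if it fails.
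3. If $b-a=1$, set $(x,j)=(x^0,a)$ and run $\mathrm{Test}(x,j)$ $T$ times. After a pass, set $(x,j)\leftarrow(x^+,j+1)$. After a failure, set $j\leftarrow j-1$.
4. If $b-a>1$, set $w=b-a+T$ and $m=TN/(3w)$. If $m\ge1$, run $\mathrm{Sweep}(x^0,2^{a-w},\infty,m,TN)$.

---

**Remark 2.2.** (i) Optimality of the proximal point gives $\zeta\in\nabla f(x^+)+\partial h(x^+)$. A certified point is thus $\epsilon$-stationary on every sample path.

(ii) The abort counter never exceeds $6B$. A sweep therefore uses at most $2N+3\cdot6B\le20B$ gradient calls and $7B$ proximal calls. A test costs $\mathcal O(N)$ calls, and a round of PLPG-B costs $\mathcal O(TN)$.

(iii) Moves may leave $\operatorname{dom}h$. Only the $f_i$ are queried at those points, and Step 2 always starts from a point of $\operatorname{dom}h$.

**Remark 2.3.** Several ingredients have precedents. The estimator is that of SARAH and SPIDER, and Zhou (2026) ties its sampling cost to path length when $L$ is known. The square-root accumulator comes from AdaGrad (Duchi et al., 2011). Steps proportional to the distance travelled are in the spirit of DoG (Ivgi et al., 2023). Bisection over logarithmic stepsizes appears in Carmon & Hinder (2022), and Step 3 of PLPG-B is a stochastic step search as in Paquette & Scheinberg (2020). The new element is the move length $s/\lambda$, which lets a single estimator remain accurate across many length scales.

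## 3 Oracle Complexity

The following assumptions, together with Assumption 2.1, hold throughout this section.

**Assumption 3.1.** $\Delta\triangleq F(x^0)-\inf F<\infty$.

**Assumption 3.2.** For some $p\in[2,\infty]$ and $L>0$, and all $x,y$,
$$\Big(\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^p\Big)^{1/p}\le L\|x-y\|.$$
For $p=\infty$ the left side is the maximum over $i$.

**Remark 3.3.** Yuan (2025) assumes $p=\infty$, the strongest case. Every case implies the case $p=2$, and hence that $f$ is $L$-smooth.

Let $q\in[1,2]$ be conjugate to $p$, and define
$$\kappa\triangleq1+\frac{L\Delta}{\epsilon^2},\qquad D\triangleq\frac{144\,\kappa\delta}{L}>\frac{16\Delta}{\delta}.\tag{2}$$

### 3.1 Analysis for PLPG

The analysis of a sweep has three steps. First, a large $V$ shortens the moves, so $V$ limits its own growth. Only its largest single increment escapes this feedback, and that is the only place where $p$ matters. Second, the moves needed to double $s$ number $\mathcal O(m)$, plus a term that is geometrically summable over the doublings. Third, the estimation error is small when averaged along the path, so $F$ decreases in proportion to the path length.

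**Lemma 3.4.** (Proof in Section B.1, *Progress of a Sweep*.) Let $2s_0\le S<\infty$, $m\ge1$, and $B\ge\max\{N,\ m\lceil\log(S/s_0)\rceil\}$. Define
$$\xi\triangleq\Big(\frac{LS\sqrt N}{\delta B}\Big)^{2/3}+\frac{LS}{\delta\,m^{1/q}}.$$

**(a)** With probability at least $1-200\xi$, $\mathrm{Sweep}(x,s_0,S,m,B)$ either certifies or exits with $F(x^+)\le F(x)-\delta S/16$.

**(b)** If $S\ge D$, then $\mathrm{Sweep}(x^0,s_0,\infty,m,B)$ certifies with probability at least $1-200\xi$.

**Theorem 3.5.** (Proof in Section B.2, *Gradient-Only Complexity*.) If $L\in[\underline L,\overline L]$, PLPG almost surely returns an $\epsilon$-stationary point. Its expected number of gradient and proximal calls is
$$\mathcal O\big(N+\sqrt N\kappa+\kappa^q\log R\big).$$

**Remark 3.6.** Take $p=\infty$, a guess $L_0$, and the range $[2^{-\sqrt N}L_0,\,2^{\sqrt N}L_0]$. For every $L$ in this range, the bound is $\mathcal O(N+\sqrt NL\Delta\epsilon^{-2})$. For $N=10^6$, the guess may be wrong by 300 orders of magnitude in either direction.

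### 3.2 Analysis for PLPG-B

A test rarely fails at scales well below $\sqrt N\delta/L$, and it cannot pass at scales above $D$. Bisection therefore keeps a useful bracket, although test outcomes need not be monotone in $j$. If the bracket collapses, the step search finishes the work. Otherwise the bracket has shrunk by a factor of order $2^T$, and one sweep can afford to cross it.

**Lemma 3.7.** (Proof in Section B.3, *Success of a Round*.) There is a universal constant $C$ such that a round of PLPG-B certifies with probability at least $3/4$ whenever
$$L\in[\underline L,\overline L],\qquad T\ge C(1+\kappa/\sqrt N),\qquad 2^T\ge C\kappa^q\log R/N .$$

**Theorem 3.8.** (Proof in Section B.4, *Complexity with Function Values*.) In each case below, PLPG-B almost surely returns an $\epsilon$-stationary point, and the bound applies to the expected number of oracle and proximal calls.

**(a)** If $L\in[\underline L,\overline L]$, the cost is
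$$\mathcal O\Big(N+\sqrt N\kappa+N\log\Big(1+\frac{\kappa^q\log R}{N}\Big)\Big).$$

**(b)** Let $L_0>0$ be arbitrary and $G\triangleq N^{1-q/2}$. If round $T$ uses the range with endpoints $L_02^{\pm G2^{T/2}}$, then for every $L>0$ the cost is
$$\mathcal O\Big(N+\sqrt N\kappa+N\log\Big(1+\frac{|\log(L/L_0)|}{G}\Big)\Big).$$

**Remark 3.9.** The method in (a) does not use $p$, so it satisfies the bound for all admissible pairs $(p,L)$ simultaneously. In (b), $G=\sqrt N$ under individual smoothness and $G=1$ under mean-squared smoothness.

## 4 Lower Bounds

Fix $N,p,\epsilon,\kappa$ and $[\underline L,\overline L]$. Let $\mathcal C$ be the class of instances of (1), in any dimension, that satisfy Assumptions 2.1, 3.1 and 3.2 for some $L\in[\underline L,\overline L]$ with $1+L\Delta\epsilon^{-2}\le\kappa$. An algorithm may be randomized, may query arbitrary points, and knows $h$ and all parameters of the class.

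We use the following result for known $L$.

**Lemma 4.1.** (Peng et al., 2026, Theorem 3.1.) There are universal constants $N_0,c_0>0$ and $\beta\in(0,\frac12]$ with the following property. Let $N\ge N_0$ and $\epsilon^2\le c_0L\Delta$. Suppose a randomized algorithm finds an $\epsilon$-stationary point with probability at least $1-\beta$ on every instance with $h=0$, $L$-smooth components and gap at most $\Delta$. Then its budget of oracle calls is $\Omega(N+\sqrt NL\Delta\epsilon^{-2})$.

The additional cost of an unknown $L$ already appears in one dimension. The algorithm must locate a hidden length scale, and at each larger scale the evidence of overshooting is carried by a few random components.

**Lemma 4.2.** (Proof in Sections C.1 and C.2, *Cost of a Hidden Scale*.) There is a universal $\gamma\ge32$ for which the following holds. Let $\kappa\ge1+4\gamma$ and $\theta\triangleq\min\{N,(\frac{\kappa-1}{4\gamma})^q\}$. Suppose an algorithm makes at most $Q$ calls and succeeds with probability at least $1/2$ on every instance of $\mathcal C$ with $n=1$ and $h=0$.

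**(a)** We have $Q\ge\frac N{36}\log\frac{\theta\log R}{3N}$.

**(b)** If the algorithm is gradient-only, then $Q\ge\theta(\log R-8)/16$.

Let $Q^\star$ be the least budget that allows success probability $1-\beta$ on $\mathcal C$. Let $Q^\star_\nabla$ be the same quantity for gradient-only algorithms.

**Theorem 4.3.** (Proof in Section C.3, *Minimax Complexity*.) There is a universal $\kappa_0$ such that, for all $N\ge N_0$, $\kappa\ge\kappa_0$, $R\ge2$ and $p\in[2,\infty]$:

**(a)** $Q^\star=\Theta\big(N+\sqrt N\kappa+N\log(1+\kappa^q\log R/N)\big)$.

**(b)** If $\kappa^q\le N$, then $Q^\star_\nabla=\Theta\big(N+\sqrt N\kappa+\kappa^q\log R\big)$.

**Remark 4.4.** For large $N$, the largest ratio of $Q^\star$ to the tuned complexity, over all $\kappa$, is
$$\Theta\big(1+\log(1+N^{q/2-1}\log R)\big),$$
and this order is reached at $\kappa=\sqrt N$. Under individual smoothness, adaptation thus costs only a constant factor for all $\kappa$ exactly when $\log R=\mathcal O(\sqrt N)$. Under mean-squared smoothness, the worst ratio is $\Theta(1+\log\log R)$. The two smoothness models have the same complexity when $L$ is known, and they separate when it is not.

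## 5 Conclusions

We replaced the problem-dependent constant in Lipschitz-free variance reduction by the optimal factor $L\Delta$, removed the boundedness assumptions, and identified the additive cost of not knowing $L$.

Unlike AEPG-SPIDER, our methods take $\epsilon$ as an input, and their number of proximal calls can be of the same order as their number of gradient calls. The universal constants are large, and we make no claim about practical speed. The gradient-only complexity remains open in general for $\kappa^q>N$.

# Appendix

Appendix A contains two elementary lemmas. Appendices B and C prove the results of Sections 3 and 4.

## A Relevant Lemmas

**Lemma A.1.** Let $a_0,\dots,a_{M-1}\in[0,\bar a]$ and $V_t=\sum_{r<t}a_r$.

**(a)** $V_M\le\bar a+\big(\frac32\sum_{t<M}\sqrt{V_t}\,a_t\big)^{2/3}$.

**(b)** If $2\ge\omega_0\ge\dots\ge\omega_M\ge0$ and $\omega_t\sqrt{V_t}\le c$ for all $t$, then $\sum_{t<M}\omega_ta_t\le2c\sqrt{V_M}+2\bar a$.

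*Proof.* **Part (a).** For $v\in[V_t,V_{t+1}]$ we have $(v-\bar a)_+\le V_t$. Hence
$$\tfrac23(V_M-\bar a)_+^{3/2}=\int_0^{V_M}\sqrt{(v-\bar a)_+}\,dv\le\sum_{t<M}\sqrt{V_t}\,a_t .$$

**Part (b).** We have $\sum_t(\omega_t-\omega_{t+1})a_t\le2\bar a$. Also,
$$\omega_{t+1}a_t\le2\omega_{t+1}\sqrt{V_{t+1}}\big(\sqrt{V_{t+1}}-\sqrt{V_t}\big)\le2c\big(\sqrt{V_{t+1}}-\sqrt{V_t}\big).$$
Sum over $t$ and add the two bounds. ∎

**Lemma A.2.** Suppose rounds $T=1,2,4,\dots$ are run until one succeeds, and round $T$ costs at most $cT$. Suppose every round with $T\ge T_*\ge1$ succeeds with conditional probability at least $3/4$. Then the process stops almost surely, at expected cost at most $6cT_*$.

*Proof.* Let $T_1<2T_*$ be the first round with $T_1\ge T_*$. Earlier rounds cost at most $cT_1$ in total. The remaining rounds cost at most $cT_1\sum_{r\ge0}2^r4^{-r}=2cT_1$ in expectation. ∎

## B Proofs for Section 3

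### B.1 Proof of Lemma 3.4

We may assume $\xi\le1/4$, since the claim is otherwise vacuous. Write $\xi=\xi_1+\xi_2$ for the two terms in its definition. Consider the sweep with finite $S$. Step 4 ensures $s<S$ throughout, so every proximal step satisfies
$$\eta L\le\frac{LS}{\delta m}\le\xi_2\le\frac14.\tag{3}$$

Number the moves $t=0,\dots,M-1$; the abort rule gives $M\le6B$. Move $t$ has index $i_t$, length $\ell_t$ and gradient difference $z_t$. Let $s_t,V_t,\lambda_t$ be the values after $t$ moves. Let $e_t$ be the error $g-\nabla f(x)$ just before $i_t$ is drawn, and let $e_M$ be the error at termination. Thus $e_0=0$.

Write $\mathbb E_t$ for expectation given $i_0,\dots,i_{t-1}$. These indices determine the event $\{t<M\}$ and the quantities $s_t,V_t,\lambda_t,\ell_t,e_t$. On $\{t<M\}$, we have $\mathbb E_t\|z_t\|^2\le L^2\ell_t^2$. After move $t$ the error equals $\tilde e_{t+1}\triangleq e_t+z_t-\mathbb E_tz_t$, until it is possibly reset to zero. Therefore
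$$e_{t+1}\in\{0,\tilde e_{t+1}\},\qquad \mathbb E_t\|\tilde e_{t+1}\|^2\le\|e_t\|^2+\mathbb E_t\|z_t\|^2.\tag{4}$$

**Step 1: Growth of $V$.** For $0<u\le S$, let $M(u)$ be the number of moves with $s_t<u$, so that $M(S)=M$. The event $\{t<M(u)\}$ is determined before $i_t$ is drawn. These moves satisfy
$$\ell_t\le\frac um,\qquad\sqrt{V_t}\,\ell_t\le\frac{u\delta}{\sqrt{BN}},\qquad\sum_{t<M(u)}\ell_t\le2u.\tag{5}$$

Let $Z(u)=\max_{t<M(u)}\|z_t\|$, with an empty maximum equal to zero. For $p<\infty$, Assumption 3.2 and (5) give
$$\mathbb EZ(u)^p\le L^p\,\mathbb E\sum_{t<M(u)}\ell_t^p\le2L^pu^pm^{1-p}.$$
For $p=\infty$, we have $Z(u)\le Lu/m$. Since $p\ge2$, in both cases
$$\mathbb EZ(u)^2\le2L^2u^2m^{-2/q}=2\delta^2\xi_2^2(u/S)^2.\tag{6}$$
Also by (5),
$$\mathbb E\sum_{t<M(u)}\sqrt{V_t}\,\|z_t\|^2\le L^2\,\mathbb E\sum_{t<M(u)}\sqrt{V_t}\,\ell_t^2\le\frac{2L^2u^2\delta}{\sqrt{BN}}.$$
Apply Lemma A.1(a) with $a_t=\|z_t\|^2$ and $\bar a=Z(u)^2$. Jensen's inequality and $B\ge N$ then give
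$$\mathbb EV_{M(u)}\le2\delta^2\xi_2^2\Big(\frac uS\Big)^2+3^{2/3}\delta^2\xi_1^2\frac BN\Big(\frac uS\Big)^{4/3}\le4\delta^2\xi^2\frac BN\Big(\frac uS\Big)^{4/3}.\tag{7}$$

**Step 2: Number of moves.** Call move $t$ *full* if $\ell_t=s_t/\lambda_t$. In each execution of Step 5 of Algorithm 1, the first move is full, and only the last can fail to be full. So at least half of all moves are full.

A full move with $s_t\in[u/2,u)$ has length at least $u/(2\lambda_{M(u)})$. The number of such moves is therefore at most
$$\lambda_{M(u)}+1\le2m+\mu(u),\qquad \mu(u)\triangleq\sqrt{BNV_{M(u)}}\,/\delta .$$
By (7), $\mathbb E\mu(u)\le2B\xi(u/S)^{2/3}$.

The intervals $[u/2,u)$ with $u=2^{-r}S$ and $0\le r<\lceil\log(S/s_0)\rceil$ cover $[s_0,S)$. Let $\Sigma$ be the sum of the corresponding $\mu(u)$. Using $m\lceil\log(S/s_0)\rceil\le B$ and $\sum_{r\ge0}2^{-2r/3}<3$, we obtain
$$M\le4B+2\Sigma,\qquad\mathbb E\Sigma\le6B\xi.\tag{8}$$

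**Step 3: False alarms and abort.** At a false alarm, $\|d\|<\eta\delta$. With $e=g-\nabla f(x)$, inequality (3) gives
$$3\delta<\|\zeta\|\le L\|d\|+\|e\|+\|d\|/\eta\le\|e\|+\tfrac54\delta .$$
Thus $\|e\|>\delta$, and the error is then reset to zero. No false alarm occurs before the first move. The number $\chi_t$ of false alarms between move $t$ and the next move, or termination, is at most one, and
$$\|e_{t+1}\|^2+\delta^2\chi_t\le\|\tilde e_{t+1}\|^2.$$
Let $X=\sum_{t<M}\chi_t$. Summing and using (4) gives $\delta^2\,\mathbb EX\le\mathbb EV_M$. By (7), $N\,\mathbb EX\le4B\xi^2\le B\xi$.

By (8), an abort requires $2\Sigma+NX\ge B$. Markov's inequality yields
$$\mathbb P(\text{abort})\le13\xi.\tag{9}$$

**Step 4: Error along the path.** For $t\le M$, define
$$\nu_t\triangleq N-(t\bmod N),\qquad W_t\triangleq\min\{2S-s_t,\ \nu_tS/\lambda_t\}.$$
Then $W_t\ge s_t/\lambda_t$, and so $W_t\ge\ell_t$ for $t<M$.

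If $\nu_t>1$, then $W_{t+1}\le W_t-\ell_t$, because $\lambda_{t+1}\ge\lambda_t$ and $\ell_t\le S/\lambda_t$. If $\nu_t=1$, then $e_{t+1}=0$. In both cases, (4) gives
$$\mathbb E_t\big[W_{t+1}\|e_{t+1}\|^2\big]\le(W_t-\ell_t)\|e_t\|^2+W_t\,\mathbb E_t\|z_t\|^2\qquad\text{on }\{t<M\}.$$
Define $\mathcal E\triangleq\sum_{t<M}\ell_t\|e_t\|^2+W_M\|e_M\|^2$. Telescoping gives $\mathbb E\mathcal E\le\mathbb E\sum_{t<M}W_t\|z_t\|^2$.

We have $W_t\le S\omega_t$, where $\omega_t\triangleq\min\{2,N/\lambda_t\}$. This sequence is nonincreasing, and $\omega_t\sqrt{V_t}\le\delta\sqrt{N/B}$. Lemma A.1(b), (6) and (7) now yield
$$\mathbb E\mathcal E\le S\Big(2\delta\sqrt{N/B}\;\mathbb E\sqrt{V_M}+2\,\mathbb EZ(S)^2\Big)\le S\delta^2(4\xi+4\xi^2)\le5\xi\delta^2S.\tag{10}$$

**Part (a).** Call a proximal step *long* if $\|d\|\ge\eta\delta$. Optimality of $x^+$ gives $h(x^+)+\langle g,d\rangle+\|d\|^2/(2\eta)\le h(x)$. For a long step with error $e$,
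$$\begin{aligned}F(x^+)-F(x)&\overset{①}{\le}-\frac{\|d\|^2}{2\eta}+\frac L2\|d\|^2+\|e\|\|d\|\\&\overset{②}{\le}-\frac{\|d\|^2}{4\eta}+2\eta\|e\|^2\ \overset{③}{\le}\ -\frac\delta4\|d\|+\frac2\delta\cdot\frac s\lambda\|e\|^2.\end{aligned}$$
Here ① is the descent lemma for $f$; ② follows from (3) and $\|e\|\|d\|\le\|d\|^2/(8\eta)+2\eta\|e\|^2$; and ③ follows from $\|d\|\ge\eta\delta=s/\lambda$.

Suppose the sweep exits. Every long step except the last begins with its own full move $t$, for which $s/\lambda=\ell_t$ and $e=e_t$. The last long step has $s/\lambda\le W_M$ and $e=e_M$. The long steps have total length at least $S-s_0\ge S/2$. Hence the total change in $F$ is at most
$$-\delta S/8+2\mathcal E/\delta .$$
This is at most $-\delta S/16$ unless $\mathcal E>\delta^2S/32$. By (10), the latter event has probability at most $160\xi$. Together with (9), the failure probability is at most $173\xi$.

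**Part (b).** By (2), a decrease of $\delta S/16$ from $x^0$ is impossible. So the sweep with threshold $S$ certifies with probability at least $1-200\xi$. Whenever it does, the sweep with threshold $\infty$ and the same random indices follows the same steps. ∎

### B.2 Proof of Theorem 3.5

The inequality $k\ge144\kappa$ holds once $B$ exceeds a threshold of order $\sqrt N\kappa+\kappa^q\log R$, and it implies $m\ge1$. For such $B$, apply Lemma 3.4(b) with $S=k\delta/L\ge D$.

We have $S/s_0=2\overline L/L\in[2,2R]$, so the hypotheses of the lemma hold. The choice of $k$ gives $\xi\le10^{-10/3}+10^{-5}$, so $200\xi<1/10$. Each sweep costs $\mathcal O(B)$. Lemma A.2 with $T=B/N$ completes the proof. ∎

### B.3 Proof of Lemma 3.7

Define $s_\circ\triangleq\sqrt N\delta/L$ and $A\triangleq1+\kappa/\sqrt N$. Let $j_*$ be the largest integer with $2^{j_*}\le10^{-6}s_\circ$. Since $D=144\kappa s_\circ/\sqrt N$,
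$$\max\{s_\circ,D\}\le C_1A\,2^{j_*},\qquad C_1\triangleq3\cdot10^8.\tag{11}$$

For a test with $j\le j_*$, Lemma 3.4(a) applies with $\xi\le2(2^j/s_\circ)^{2/3}$, because $N^{1/q}\ge\sqrt N$. Given any history, the test thus fails with probability at most $400(2^j/s_\circ)^{2/3}$. These bounds satisfy
$$\sum_{j\le j_*}400(2^j/s_\circ)^{2/3}\le400\cdot10^{-4}\cdot3<\tfrac18.\tag{12}$$

Initially $2^a\le s_\circ\le2^b$ and $1\le b-a\le3\log R$. A pass at $x^0$ implies $2^j<D$, by (2). Bisection tests each $j$ at most once. So, with probability at least $7/8$, it either certifies or ends with
$$2^a\le\max\{s_\circ,D\},\qquad b>j_*,\qquad1\le b-a\le\lceil3\cdot2^{-T}\log R\rceil.\tag{13}$$
Condition on a history satisfying (13). It suffices to show that the rest of the round fails with probability at most $1/8$.

**Case 1: $b-a=1$.** During the step search, define
$$\Psi\triangleq1+|j-j_*|+\frac{32\,(F(x)-\inf F)}{\delta2^{j_*}},$$
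and set $\Psi=0$ after certification. By (11) and (13), $0\le a-j_*\le2^{a-j_*}\le C_1A$. By (2) and (11), the last term of $\Psi$ is initially at most $2C_1A$. So initially $\Psi\le4C_1A$.

Each of the following outcomes lowers $\Psi$ by at least one:

- a certification;
- a pass with $j<j_*$;
- a pass with $j\ge j_*$, since the last term drops by at least two;
- a failure with $j>j_*$.

The remaining outcome is a failure with $j\le j_*$. It raises $\Psi$ by one and has conditional probability at most $1/8$, by (12). Each test therefore lowers $\Psi$ by at least $3/4$ in conditional expectation.

Since $\Psi\ge0$, the probability that all $T$ tests end without a certificate is at most $16C_1A/(3T)$. This is at most $1/8$ when $C\ge43C_1$.

**Case 2: $b-a\ge2$.** Now (13) gives $b-a\le6\cdot2^{-T}\log R$. Since $w\le2T(b-a)$,
$$m\ge\frac N{6(b-a)}\ge\frac{2^TN}{36\log R}\ge\frac{C\kappa^q}{36}\ge1.\tag{14}$$
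We apply Lemma 3.4(b) with $s_0=2^{a-w}$, $B=TN$ and $S=\max\{D,2s_0\}$.

By (11), (13) and $C_1A\le T$, we have $D\le2^{b+T}$. Hence $S\le2^{b+w}$ and $2\le S/s_0\le2^{3w}$. It follows that $m\lceil\log(S/s_0)\rceil\le3wm=B$, as required.

If $S=D$, then $LS/\delta=144\kappa$. From $T\ge CA$, (14) and $q\le2$, we get
$$\xi\le(144/C)^{2/3}+144\,(36/C)^{1/2}.$$

If $S>D$, then $2^a\ge S>D$, so (13) forces $2^a\le s_\circ$. Thus $LS/\delta\le2^{1-w}\sqrt N$. Since $m^{1/q}\ge\sqrt m\ge\sqrt{N/(3w)}$,
$$\xi\le2^{2(1-w)/3}+2^{1-w}\sqrt{3w},\qquad\text{where }w\ge T\ge C.$$

In both situations $200\xi\le1/8$ for a sufficiently large universal $C$. ∎

### B.4 Proof of Theorem 3.8

**Part (a).** The conditions of Lemma 3.7 hold for all $T\ge T_*$, where
$$T_*=\mathcal O\big(1+\kappa/\sqrt N+\log(1+\kappa^q\log R/N)\big).$$
Round $T$ costs $\mathcal O(TN)$, so Lemma A.2 gives the claim.

**Part (b).** In round $T$ we have $\log R=2G2^{T/2}$. The range contains $L$ once $2^{T/2}\ge|\log(L/L_0)|/G$. The last condition of Lemma 3.7 becomes $2^{T/2}\ge2C(\kappa/\sqrt N)^q$. All three conditions therefore hold for $T\ge T_*$, where
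$$T_*=\mathcal O\big(1+\kappa/\sqrt N+\log(1+|\log(L/L_0)|/G)\big).$$
Apply Lemma A.2 again. ∎

## C Proofs for Section 4

Dividing all functions and both ends of the range by $\epsilon$ preserves $\kappa$ and $R$. So we take $\epsilon=1$, and we let $x^0=0$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define
$$\phi(x)\triangleq4x\big(\psi(x)-\psi(x/2)\big),\qquad\gamma\triangleq\max\{32,\ 2\|\phi''\|_\infty\},\qquad r_k\triangleq2^k\gamma\theta^{1/q}/\overline L\quad(k\ge0).$$
Let $K=\lfloor\log R\rfloor+1$, and draw $J$ uniformly from $\{0,\dots,K-1\}$. Put
$$L_J\triangleq\gamma\theta^{1/q}/r_J=2^{-J}\overline L\in[\underline L,\overline L].$$
Both constructions below satisfy Assumption 3.2 with constant $L_J$ and have $\Delta\le4r_J$. They belong to $\mathcal C$, because $1+4\gamma\theta^{1/q}\le\kappa$. Note that $1\le\theta\le N$.

By averaging over the algorithm's randomness, it suffices to treat a deterministic algorithm that succeeds with probability at least $1/2$ over the random instance. We let it stop with output 0 on any history that no instance produces.

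### C.1 Proof of Lemma 4.2(a)

The proof refines the classical decision-tree bound for binary search. That bound is applied to unknown scales with a comparison oracle in *A Few Accelerated Results When the Oracle Can Only Compare Function Values* (arXiv:2612.48260, Proposition A.3). Here the oracle is exact, and we show that each branching costs about $N$ calls.

**Construction.** Let $\phi_k(x)=r_k\phi(x/r_k)$. It vanishes, with its derivatives, outside $(r_k,4r_k)$. At any point, at most two indices $k$ are therefore active.

For $k\ge J$, let $I_k\subseteq\{1,\dots,N\}$ have size $\lceil N2^{J-k}/\theta\rceil$. Call $k\ge J$ *light* if this size is one, and *heavy* otherwise. Draw independent uniform indices $\pi(k)$ for all $k\ge0$, independently of $J$. For light $k$, put $I_k=\{\pi(k)\}$. For heavy $k$, draw $I_k$ uniformly and independently of $\pi$. Define
$$f_i(x)=-2x+\sum_{k\ge0}c_{ik}\phi_k(x),\qquad c_{ik}=\begin{cases}N/|I_k|,&k\ge J\text{ and }i\in I_k,\\0,&\text{otherwise.}\end{cases}$$

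The average telescopes to $f(x)=-2x+4x\psi(x/r_J)$. Thus $\Delta\le4r_J$, and every 1-stationary point lies in $(r_J,2r_J)$. These intervals are disjoint for different $J$.

For $k\ge J$, the $p$-th mean of $(c_{ik})_i$ is $(N/|I_k|)^{1/q}\le\theta^{1/q}2^{k-J}$. Also $|\phi_k''|\le\gamma/(2r_k)$. Hence the $p$-th mean of $(|f_i''(x)|)_i$ is at most $L_J$ at every $x$. Minkowski's integral inequality gives Assumption 3.2.

**Reduction.** A *probe* $(i,k)$ reveals $c_{ik}$. An oracle call can be simulated by two probes, so the algorithm makes at most $2Q$ probes.

Define the *light run* by answering $N$ when $k$ is light and $i=\pi(k)$, and answering 0 otherwise. It depends only on $(J,\pi)$. The true run agrees with it unless the light run probes some $(i,k)$ with $k$ heavy and $i\in I_k$.

**Few hits.** In the light run, call the first probe of a pair $(\pi(k),k)$ a *hit*, whatever its answer.

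Fix $k$, $J$ and all $\pi(k')$ with $k'\ne k$. Let $i_1,\dots,i_u$ be the distinct indices probed at $k$, in order, when all probes at $k$ are answered by 0. The light run follows this sequence until it reaches $\pi(k)$. So a hit at $k$ has probability $u/N$, while the expected number of probes at $k$ is at least
$$\sum_{v=1}^u\Big(1-\frac{v-1}N\Big)\ge\frac u2.$$
Averaging and summing over $k$ shows that the expected number of hits is at most $4Q/N$. The probability of more than $H\triangleq24Q/N$ hits is therefore at most $1/6$.

**Counting transcripts.** Now fix $\pi$. A probe that is not a hit has a forced answer: it is either zero or a repeated answer. So a light transcript is determined by its binary answers at hits. As $J$ varies, these binary strings form a prefix-free set. At most $2^H$ transcripts thus have at most $H$ hits.

Fix one such transcript. Its output is correct for at most one $J$. For a probe $(i,k)$ and a value of $J$ that makes $k$ heavy,
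$$\mathbb P(i\in I_k\mid J,\pi)=|I_k|/N\le2^{1+J-k}/\theta.$$
The sum of these bounds over $J\le k$ is at most $4/\theta$. Hence the conditional success probabilities of the true run, summed over all $J$ that produce this light transcript, total at most $1+8Q/\theta$.

Averaging over $J$ and $\pi$ gives
$$\frac12\le\frac16+\frac{2^{24Q/N}}K\Big(1+\frac{8Q}\theta\Big).$$
Since $\theta\le N$, we have $1+8Q/\theta\le\frac N\theta(1+8Q/N)\le\frac N\theta2^{12Q/N}$. Therefore $2^{36Q/N}\ge\theta K/(3N)$, and $K\ge\log R$ finishes the proof. ∎

### C.2 Proof of Lemma 4.2(b)

For each $k\ge J$, split $[r_k,2r_k)$ into $2^{\lfloor(k-J)/2\rfloor}$ equal cells and choose one uniformly. On that cell, place a symmetric triangular bump of integral $8r_k$. Its slopes have magnitude $32\cdot4^{\lfloor(k-J)/2\rfloor}/r_k\le32/r_J$. Let $\tau$ be the sum of these bumps.

Independently, draw a uniform set $I$ of size $\lceil N/\theta\rceil\le2N/\theta$. Define
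$$f_i(x)=-2x+\frac N{|I|}\mathbf 1[i\in I]\int_0^x\tau(y)\,dy.$$
Assumption 3.2 holds with constant $32(N/|I|)^{1/q}/r_J\le L_J$. For $x\le2r_J$, we have $f(x)\ge-4r_J$. For $x\in[2r_k,4r_k]$ with $k\ge J$, we have $f(x)\ge-8r_k+8r_k=0$. Hence $\Delta\le4r_J$.

For every fixed $x$,
$$\mathbb P(\tau(x)>0)\le\frac1K\sum_{v\ge0}2^{-\lfloor v/2\rfloor}=\frac4K.$$
Consider the fixed queries and output obtained when every answer is $-2$. Each of these queries has a different true answer with probability at most $8/(K\theta)$. The output is 1-stationary with probability at most $4/K$. A union bound gives $1/2\le(4+8Q/\theta)/K$, so $Q\ge\theta(K-8)/16$. ∎

### C.3 Proof of Theorem 4.3

The upper bounds follow from Theorems 3.5 and 3.8(a) by Markov's inequality.

For the lower bounds, take $\kappa_0=1+\max\{4\gamma,1/c_0\}$. Lemma 4.1, with $L=\overline L$ and $L\Delta\epsilon^{-2}=\kappa-1$, gives
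$$Q^\star_\nabla\ge Q^\star=\Omega(N+\sqrt N\kappa).\tag{15}$$

**Part (a).** For $y>0$, we have $\log(1+y)\le2+\max\{0,\log(y/3)\}$. Lemma 4.2(a) and (15) therefore give
$$Q^\star=\Omega\big(N+\sqrt N\kappa+N\log(1+\theta\log R/N)\big).$$
If $\theta<N$, then $\theta\ge\kappa^q/(8\gamma)^2$, and replacing $\theta$ by $\kappa^q$ changes the logarithm by $\mathcal O(1)$. If $\theta=N$, then
$$1+\kappa^q\log R/N\le(1+\kappa/\sqrt N)^2(1+\log R),$$
so the replacement adds at most $\mathcal O(\kappa/\sqrt N)$ to the logarithm. In both cases the change is absorbed by $N+\sqrt N\kappa$.

**Part (b).** If $\kappa^q\le N$, then $\kappa^q/(8\gamma)^2\le\theta\le N$. Lemma 4.2(b) gives $\theta\log R\le16Q^\star_\nabla+8N$. Combining this with (15) proves the claim. ∎
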